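# Topological Minimax Theorems: The Cost of Finding a Saddle Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax theorems of Wu, Tuy and König obtain saddle points from the connectedness of level sets. We show that connectedness also reduces the work needed to find them. For a continuous function on compact connected spaces that satisfies König's two conditions at all levels within $\varepsilon$ of its value, we give a randomized algorithm that finds an $\varepsilon$-saddle point from approximate function values, without using convexity or connecting paths. For such 1-Lipschitz functions on $[0,1]^n\times[0,1]^m$, with $n,m$ fixed, the expected number of evaluations is $\varepsilon^{-\max(n,m)}$ up to logarithmic factors. This exponent is optimal, and is that of a single global optimization problem on the larger cube. If only the existence of a saddle point is assumed, the exponent is $n+m$.

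*2020 Mathematics Subject Classification.* 49J35, 90C47, 90C26, 68W20.

*Key words.* Topological minimax theorems, connectedness, König's theorem, query complexity, Lipschitz optimization.

## 1. Introduction

Let $C$ and $D$ be nonempty compact connected Hausdorff spaces, and let $F$ be a continuous real function on $C\times D$. These assumptions are kept throughout. Put
$$\gamma:=\min_{x\in C}\max_{y\in D}F(x,y),\qquad \eta:=\max_{y\in D}\min_{x\in C}F(x,y).$$
A minimax theorem gives conditions under which $\gamma=\eta$, so that a saddle point exists. In optimization one also wants to find an *$\varepsilon$-saddle point*, that is, a pair $(\bar x,\bar y)$ with
$$\max_{y\in D}F(\bar x,y)-\min_{x\in C}F(x,\bar y)\le\varepsilon .$$

Wu [18] discovered that connectedness can take the place of convexity in a minimax theorem. Tuy's theorem on $\alpha$-connected functions [16] contains both Wu's result and Sion's [15]. König [10] then replaced Tuy's connecting paths by the connectedness of intersections of level sets. These results are compared in Tuy's survey [17], which is our starting point; see also [7], [9].

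König's hypotheses suggest no method of computation, since they supply no segments to search along and no hyperplanes to cut with. Methods for convex-concave functions [8], [14] and their geodesic analogues [19] depend on such structure. Without it, one can discretize $C$ by $N$ points and $D$ by $M$ points and inspect all $NM$ values. As far as we know, no bound with a better exponent was available under König's hypotheses.

The mere existence of a saddle point does not shorten this search. A *strict* saddle point of a matrix can be found by reading $O(N+M)$ entries [2], [5], [6]. A nonstrict one requires a constant fraction of all entries in the worst case [11], even with randomization [6]. Moreover, the matrix obtained by discretization usually has no exact saddle point.

Our purpose is to show that König's conditions, imposed at the levels near the value, replace the product $NM$ by essentially the sum $N+M$. For Lipschitz functions on two cubes of the same dimension, this halves the exponent of $1/\varepsilon$.

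The algorithm repeatedly shrinks the set of strong replies to the current strategy. Connectedness in $x$ provides a better strategy whose strong replies overlap the current ones. Connectedness in $y$ allows a set of replies to be explored from any one of its elements. The main point is to measure these sets by a weight under which all overlapping strategies can be examined at a nearly linear total cost.

Some ingredients come from elsewhere. Row and column elimination is standard for matrices [2], [5], [11]. Multiplicative reweighting is used as in Clarkson [3] and Luby and Nisan [12], with the logarithmic objective of Cover [4] as potential. Balancing random sampling against local search goes back to Aldous [1].

Section 2 recalls König's theorem and states the main result. Section 3 constructs the weight, and Section 4 completes the proof. Section 5 shows that the exponent is optimal and examines what happens when either connectedness assumption is removed.

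## 2. König's theorem and its constructive form

We count the empty set as connected. For a level $\alpha\in\mathbb R$ consider the following conditions.

**(H)** For every nonempty finite $H\subset D$, the set $C_H:=\{x\in C\mid F(x,y)\le\alpha\ \ \forall y\in H\}$ is connected.

**(K)** For every nonempty $K\subset C$, the set $D^K:=\{y\in D\mid F(x,y)>\alpha\ \ \forall x\in K\}$ is connected.

We write **(K₁)** for condition (K) restricted to one-point sets $K$. In our setting König's result reads as follows.

**Theorem 2.1.** (König [10]; see [17, Theorem 4.1]) *If* (H) *and* (K) *hold at all levels in a set $\Lambda\subset(\eta,+\infty)$ with $\inf\Lambda=\eta$, then $\gamma=\eta$.*

An $\alpha$-connected function in the sense of Tuy satisfies (H) and (K) at the level $\alpha$ [17, Section 4]. A quasiconvex-quasiconcave function satisfies them at every level.

We now specify how $F$ is accessed. A *$\delta$-table* consists of finite covers $(C_i)_{i\in I}$ of $C$ and $(D_j)_{j\in J}$ of $D$ by nonempty closed sets, called cells, together with numbers $f(i,j)$ such that
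$$|F(x,y)-f(i,j)|\le\delta\qquad\forall x\in C_i,\ y\in D_j. \tag{1}$$
By compactness, such tables exist for every $\delta>0$.

Two rows, or two columns, are *adjacent* if their cells meet. By (1), corresponding entries of adjacent rows or columns differ by at most $2\delta$. An algorithm knows $\delta$ and the adjacency relations. It learns entries only by reading them, and its *cost* is the number of entries read. We put
$$N=|I|,\qquad M=|J|,\qquad P=N+M,\qquad L=\lceil\log_2(4P)\rceil .$$

**Theorem 2.2.** *Let $\varepsilon>0$, and assume that* (H) *and* (K) *hold at every level $\alpha$ with $|\alpha-\eta|<\varepsilon$. Let $T\ge1$ be an integer, and let a $\delta$-table with $\delta=\varepsilon/(34T)$ be given. There is a randomized algorithm of expected cost*
$$O\big(T^2P^{1+3/T}\log^2P\big)$$
*that returns a row $i$ and a column $j$ such that every pair in $C_i\times D_j$ is an $\varepsilon$-saddle point. The answer is always correct, and the implied constant is absolute.*

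The algorithm is not told the value $\eta$. When $T$ is of order $\log P$, its cost is $O(P\log^4P)$.

Cubes will carry the maximum norm, and "1-Lipschitz" will mean 1-Lipschitz in each variable.

**Corollary 2.3.** *Let $F$ be 1-Lipschitz on $[0,1]^n\times[0,1]^m$, let $d=\max(n,m)$, and let $0<\varepsilon\le1/2$. If* (H) *and* (K) *hold whenever $|\alpha-\eta|<\varepsilon$, then an $\varepsilon$-saddle point can be found with*
$$O\big(\varepsilon^{-d}\log^{d+4}(1/\varepsilon)\big)$$
*expected evaluations of $F$. The implied constant depends only on $d$.*

*Proof.* Take $T=\lceil\log_2(1/\varepsilon)\rceil$. Divide both cubes into subcubes of side $1/\lceil1/\delta\rceil$, and use the values of $F$ at pairs of centers as entries. Then $P=O((T/\varepsilon)^d)$, so $\log P=O(T)$ and $P^{3/T}=O(1)$. Apply Theorem 2.2. ■

## 3. Exploring and weighting level sets

For a row $i$ and a number $\beta$, let
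$$S_\beta(i):=\{j\in J\mid f(i,j)>\beta\}.$$

**Lemma 3.1.** *Assume* (K₁) *at the level $\beta-\delta$. Given one element of $S_\beta(i)$, one can list $S_\beta(i)$, with the corresponding entries, at cost at most $|S_{\beta-4\delta}(i)|$.*

*Proof.* Work in row $i$, starting from the given column. Whenever an entry greater than $\beta-2\delta$ is found, read the entries in all adjacent columns not yet read. Every entry read exceeds $\beta-4\delta$, which gives the cost.

Fix $x\in C_i$. The set $U=\{y\mid F(x,y)>\beta-\delta\}$ is connected. Let $J'=\{j\mid D_j\cap U\ne\emptyset\}$. The sets $D_j\cap U$, $j\in J'$, form a finite relatively closed cover of $U$, so $J'$ is connected under adjacency. By (1),
$$S_\beta(i)\subset J'\subset S_{\beta-2\delta}(i).$$
Hence the search reaches all of $S_\beta(i)$. ■

Fix a number $\alpha_0$ and put $\alpha_t=\alpha_0+13t\delta$ for $0\le t\le T$. For the rest of this section, assume (K₁) at every level in $(\alpha_0,\alpha_T)$.

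Let $R=I\times\{0,\dots,T-1\}$. For $r=(i,t)\in R$ define
$$A_r=S_{\alpha_t+2\delta}(i),\quad B_r=S_{\alpha_t+6\delta}(i),\quad E_r=S_{\alpha_t+10\delta}(i),\quad G_r=S_{\alpha_{t+1}}(i).$$
Thus $A_r\supset B_r\supset E_r\supset G_r$. By Lemma 3.1, the set $B_r$ can be listed from any of its elements at cost at most $|A_r|$. Likewise, $E_r$ can be listed from any of its elements at cost at most $|B_r|$.

A *weight* is a function $\mu:J\to[1/M,+\infty)$, regarded as a measure on $J$. Define
$$c_\mu(r):=\min\Big\{|B_r|,\frac1{\mu(A_r)}\Big\}\quad(B_r\neq\emptyset),\qquad 
\ell_\mu(j):=\sum_{r:\ j\in B_r}c_\mu(r).$$
The next lemma shows that $c_\mu(r)$ controls the cost of estimating the weight of $G_r$. We call $\ell_\mu(j)$ the *load* of column $j$.

**Lemma 3.2.** *Let $\mu$ be a weight with $\mu(J)\le2$, let $p=\mu/\mu(J)$, and let $0<q<1/2$. Given $r$ and an element of $E_r$, one can compute, at expected cost $O(q^{-2}L\,c_\mu(r))$, a number $u$ that satisfies*
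$$p(G_r)\le u\le p(G_r)+q\,p(A_r) \tag{2}$$
*with probability at least $1-1/(2N)$.*

*Proof.* Run two procedures alternately, one entry at a time, and use the answer of the one that finishes first.

The first procedure lists $E_r$ and returns $u=p(G_r)$. Its cost is at most $|B_r|$.

For the second, let $\lambda=\lceil c_1q^{-2}L\rceil$, where $c_1$ is a large absolute constant. Draw columns independently from $p$ and read their entries until $\lambda$ draws have fallen in $A_r$. If this takes $k$ draws, of which $h$ fall in $G_r$, return
$$u=\frac{h+q\lambda/2}{k}.$$

Write $a=p(A_r)$, $g=p(G_r)$ and $\theta=q/10$. The variable $h$ is binomial with parameters $\lambda$ and $g/a$. The variable $k$ is the waiting time for $\lambda$ successes of probability $a$. The Chernoff–Hoeffding bounds [13] show that
$$|h/\lambda-g/a|\le\theta,\qquad |\lambda/k-a|\le\theta a$$
except with probability at most $4e^{-c_2\theta^2\lambda}$, where $c_2>0$ is absolute. For large $c_1$ this probability is at most $1/(2N)$. The two inequalities give
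$$|h/k-g|\le 0.3\,qa,\qquad 0.4\,qa\le q\lambda/(2k)\le0.6\,qa,$$
and (2) follows.

Finally, $\mathbb Ek=\lambda/a\le2\lambda/\mu(A_r)$. The expected cost of the alternation is therefore at most $2\min\{|B_r|,\mathbb Ek\}\le4\lambda c_\mu(r)$. ■

We next make all loads small at once, without reading all the rows.

**Lemma 3.3.** *At cost at most $3ML^2$, one can compute a weight $\mu$ that satisfies, with probability at least $7/8$,*
$$\mu(J)\le2,\qquad \ell_\mu(j)\le100L|R|\quad\forall j\in J. \tag{3}$$

*Proof.* Start with $\mu\equiv1/M$ and perform $L$ rounds. In each round, for every power of two $s$ with $1\le s\le M$, make $s$ independent trials of the following kind.

1. Choose $r\in R$ uniformly, and read its row in $\lceil M/s\rceil$ independent uniformly chosen columns.
2. If one of these columns lies in $B_r$, list $B_r$ from it. Abandon the listing if it would cost more than $M/s$.
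3. If the listing is completed and $\mu(B_r)\le1/s$, give one vote to each $j\in B_r$.

Let $V(j)$ be the number of votes received by $j$ in the round. At the end of the round, double $\mu$ on
$$Z=\{j\mid V(j)\ge12L\}.$$
A trial costs at most $3M/s$, and there are at most $L$ values of $s$. The total cost is thus at most $3ML^2$.

*I. The votes detect large loads.* Condition on the weight at the start of a round, and put
$$\ell^*_\mu(j):=\sum_{r:\ j\in B_r}\frac1{\mu(B_r)}.$$
Suppose a trial at scale $s$ selects an $r$ with $c_\mu(r)\ge s$. Then
$$|B_r|\ge s,\qquad |A_r|\le M\mu(A_r)\le M/s,\qquad \mu(B_r)\le1/s.$$
The trial finds an element of $B_r$ with probability at least $1-e^{-1}>1/2$. When it does, it completes the listing and casts its votes.

The sum of the numbers $1,2,4,\dots$ not exceeding a given $c>0$ lies between $c-1$ and $2c$. Summing over all trials, we obtain
$$\frac{\ell_\mu(j)-|R|}{2|R|}\le\mathbb EV(j)\le\frac{2\ell^*_\mu(j)}{|R|}. \tag{4}$$

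The variable $V(j)$ is a sum of independent zero-one variables. For such a sum [13, Theorems 4.4 and 4.5],
$$\Pr(V\le\mathbb EV/2)\le e^{-\mathbb EV/8},\qquad \Pr(V\ge b)\le2^{-b}\quad(b\ge6\,\mathbb EV).$$
By (4), $\ell_\mu(j)>100L|R|$ implies $\mathbb EV(j)\ge48L$, while $\ell^*_\mu(j)<L|R|$ implies $\mathbb EV(j)<2L$. Hence, except with probability at most $LM(e^{-6L}+2^{-12L})<1/8$, every round satisfies
$$\{j\mid\ell_\mu(j)>100L|R|\}\subset Z\subset\{j\mid\ell^*_\mu(j)\ge L|R|\}. \tag{5}$$
Assume this from now on.

*II. The total weight stays bounded.* Consider the potential
$$\Psi(\mu)=\sum_{r:\ B_r\ne\emptyset}\log_2\mu(B_r).$$
Since $\log_2(1+z)\ge z$ on $[0,1]$, doubling $\mu$ on $Z$ increases $\Psi$ by at least
$$\sum_{r:\ B_r\neq\emptyset}\frac{\mu(Z\cap B_r)}{\mu(B_r)}
=\sum_{j\in Z}\mu(j)\ell_\mu^*(j)\ge L|R|\,\mu(Z).$$
It increases $\mu(J)$ by exactly $\mu(Z)$. Initially $\mu(J)=1$, and every nonempty set has weight at least $1/M$. Summing over the rounds performed so far therefore gives
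$$L|R|\,(\mu(J)-1)\le|R|\log_2\big(M\mu(J)\big).$$
If $\mu(J)\le2$ before a round, then $\mu(J)\le4$ after it. The right side is then at most $L|R|$, so in fact $\mu(J)\le2$. By induction this bound always holds.

*III. No large load survives.* Loads do not increase when $\mu$ increases. By (5), a column whose final load exceeded $100L|R|$ would have been doubled in all $L$ rounds. Its weight would be $2^L/M\ge4$, contrary to Step II. ■

## 4. Descent based on connectedness

Condition (H) enters through the following lemma. We keep the notation of Section 3.

**Lemma 4.1.** *Assume $\gamma\le\alpha_0$, and let* (H) *hold at the level $\alpha_t+\delta$, where $0\le t<T$. Let $p$ be a probability on $J$ and let $0<q<1$. For a row $i$, put $W=S_{\alpha_t}(i)$ and $w=p(W)$. If $p(G_{(i,t)})>qw$, then there is a row $i'$ such that $r=(i',t)$ satisfies*
$$A_r\subset W,\qquad p(E_r)>qw,\qquad p(G_r)\le qw. \tag{6}$$

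*Proof.* Since $G_{(i,t)}\subset W$, we have $w>0$. For $z\in\mathbb R^W$, let $\Phi(z)$ be the least $\beta$ such that
$$p\{j\in W\mid z_j>\beta\}\le qw.$$
This inequality holds precisely when $\beta\ge\Phi(z)$. The function $\Phi$ is 1-Lipschitz for the maximum norm.

Choose $y_j\in D_j$ for every $j$, and define the continuous function
$$\varphi(x)=\Phi\big((F(x,y_j))_{j\in W}\big).$$
The set
$$C'=\{x\in C\mid F(x,y_j)\le\alpha_t+\delta\ \ \forall j\notin W\}$$
is connected by (H), or because it equals $C$ when $W=J$. It contains $C_i$, where $\varphi>\alpha_t+12\delta$ by (1) and the hypothesis. It also contains a point $x^*$ with $\max_yF(x^*,y)=\gamma$, and $\varphi(x^*)\le\alpha_t$.

Consequently some $x'\in C'$ has $\varphi(x')=\alpha_t+12\delta$. Choose $i'$ with $x'\in C_{i'}$. By (1), $f(i',j)\le\alpha_t+2\delta$ for $j\notin W$, which says that $A_r\subset W$. Moreover,
$$\alpha_t+11\delta\le\Phi\big((f(i',j))_{j\in W}\big)\le\alpha_t+13\delta .$$
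This gives the other two assertions. ■

For the minimizing player, only (H) and (K₁) are needed, and only at levels above $\gamma$.

**Theorem 4.2.** *Let a $\delta$-table, an integer $T\ge1$ and a number $\alpha_0\ge\gamma$ be given. Assume* (H) *and* (K₁) *at every level in $(\alpha_0,\alpha_0+13T\delta)$. There is an algorithm of cost $O(T^2L^2M^{3/T}P)$ that finds, with probability at least $3/4$, a row $i$ with*
$$\max_jf(i,j)\le\alpha_0+13T\delta.$$

*Proof.* Compute $\mu$ by Lemma 3.3, and put
$$p=\mu/\mu(J),\qquad q=\tfrac12(4M)^{-1/T}.$$
Start with any row $i_0$. At stage $t=0,\dots,T-1$, read row $i_t$ and put $W=S_{\alpha_t}(i_t)$, $w=p(W)$. If $p(G_{(i_t,t)})\le qw$, set $i_{t+1}=i_t$. Otherwise repeat the following attempt until it succeeds.

1. Draw $j\in W$ with probability $p(j)/w$, and read column $j$.
2. For every row $i$ with $j\in E_{(i,t)}$, compute an estimate $u(i)$ by Lemma 3.2.
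3. If there are such rows, choose one with least $u(i)$ and read it. The attempt succeeds if $p(G_{(i,t)})\le2qw$, in which case set $i_{t+1}=i$.

Condition on a weight satisfying (3). With probability greater than $q$, the row $i'$ of Lemma 4.1 is among those examined in Step 2. Given $j$, all the estimates satisfy (2) with probability at least $1/2$. When both events occur, (2) and (6) show that the chosen row satisfies
$$p(G_{(i,t)})\le u(i)\le u(i')\le2qw.$$
Thus a stage needs at most $2/q$ attempts on average.

Since $E_r\subset B_r$, the expected cost of Step 2 is
$$O\big(q^{-2}L\,\ell_\mu(j)\big)=O(q^{-2}L^2NT).$$
Steps 1 and 3 together cost at most $P$. The expected total cost, including the computation of $\mu$, is therefore
$$O(q^{-3}T^2L^2P)=O(T^2L^2M^{3/T}P).$$

Each stage multiplies $p(S_{\alpha_t}(i_t))$ by at most $2q$. Hence
$$p(S_{\alpha_T}(i_T))\le(2q)^T=\frac1{4M}.$$
Every column has probability at least $1/(2M)$, so $S_{\alpha_T}(i_T)$ is empty, as required.

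Finally, abort the algorithm if it exceeds eight times the above bound on its expected cost. By Markov's inequality and Lemma 3.3, the probability of failure is at most $1/8+1/8$. ■

It remains to supply the starting level.

**Lemma 4.3.** *If $\gamma=\eta$, a number $\alpha_0\in[\eta,\eta+3\delta)$ can be found deterministically at cost $O(PL)$.*

*Proof.* For a threshold $\beta$, start with all rows and columns present. Read any remaining entry. Delete its row if it exceeds $\beta$, and its column otherwise. After at most $P$ steps, either all rows or all columns have been deleted. By (1), the first outcome implies $\gamma>\beta-\delta$, and the second implies $\eta\le\beta+\delta$.

Both adjacency graphs are connected, because $C$ and $D$ are. So every entry differs from a fixed entry $f_0$ by less than $2\delta P$. The threshold $f_0-2\delta P$ therefore has the first outcome, and $f_0+2\delta P$ has the second.

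After $L$ bisections we have thresholds $a<b\le a+\delta$ with the first and second outcome, respectively. Take $\alpha_0=b+\delta$. ■

*Proof of Theorem 2.2.* By Theorem 2.1, $\gamma=\eta$. Apply Lemma 4.3 and then Theorem 4.2. All levels used lie in $(\eta,\eta+\varepsilon)$. With probability at least $3/4$ we obtain a row $i$ with
$$\max_{j'}f(i,j')\le\eta+16T\delta.$$

Next consider $\widetilde F(y,x)=-F(x,y)$. Let $|\beta-\eta|<\varepsilon$, and take levels $\beta_k\nearrow\beta$ with $\eta-\varepsilon<\beta_k<\beta$. For finite nonempty $K\subset C$,
$$\{y\mid F(x,y)\ge\beta\ \ \forall x\in K\}
=\bigcap_k\operatorname{cl}\{y\mid F(x,y)>\beta_k\ \ \forall x\in K\}.$$
This is a decreasing intersection of compact connected sets, and so is connected. Also, $\{x\mid F(x,y)<\beta\}$ is the increasing union of the connected sets $\{x\mid F(x,y)\le\beta_k\}$. Hence $\widetilde F$ satisfies (H) and (K₁) at the level $-\beta$.

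Applying the same algorithm to $\widetilde F$ gives, with probability at least $3/4$, a column $j$ with
$$\min_{i'}f(i',j)\ge\eta-16T\delta.$$

If both runs return an answer, read row $i$ and column $j$, and accept them if
$$\max_{j'}f(i,j')-\min_{i'}f(i',j)\le32T\delta.$$
In all other cases start again. Each repetition is accepted with probability at least $1/2$, which gives the expected cost. After acceptance, (1) shows that every pair in $C_i\times D_j$ is an $\varepsilon$-saddle point, since $32T\delta+2\delta\le\varepsilon$. ■

The same method gives a weaker bound when there is no connectedness in $y$.

**Proposition 4.4.** *Theorem 4.2 remains true without* (K₁) *if the factor $P$ in its cost is replaced by $N+M\sqrt N$.*

*Proof.* Replace $c_\mu(r)$ by $c'_\mu(r)=\min\{\sqrt N,1/\mu(A_r)\}$, and define loads accordingly.

In Lemma 3.3 use the scales $s\le\sqrt N$, and find $B_r$ in each trial by reading the whole row. Inequality (4) and the rest of that proof are unchanged, and the cost is at most $2LM\sqrt N$.

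In Lemma 3.2 let the first procedure read the whole row. The expected cost becomes at most
$$2\min\{M,2\lambda/\mu(A_r)\}\le4\lambda\,(1+M/\sqrt N)\,c'_\mu(r).$$
The proof of Theorem 4.2 now gives the stated bound. ■

## 5. Lower bounds for Lipschitz functions

Call $x$ *$\varepsilon$-optimal* if $\max_yF(x,y)\le\gamma+\varepsilon$. The first component of an $\varepsilon$-saddle point is $\varepsilon$-optimal.

We consider randomized algorithms that make at most $Q$ exact evaluations of $F$ and succeed with probability at least $2/3$ on every function in a given class. By Markov's inequality, the bounds also apply, up to a constant, to the expected cost of algorithms that are always correct.

Part (a) below is the classical lower bound for Lipschitz optimization (see [14]). Part (b) is a continuous version of the matrix bounds in [6], [11].

**Theorem 5.1.** *Consider 1-Lipschitz functions on $[0,1]^n\times[0,1]^m$ that have a saddle point. There is $c=c(n,m)>0$ such that the following hold for $0<\varepsilon\le1/24$.*

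(a) *If* (H) *and* (K) *hold at every level, finding an $\varepsilon$-saddle point requires $Q\ge c\,\varepsilon^{-\max(n,m)}$.*

(b) *With no further assumption, finding an $\varepsilon$-optimal point requires $Q\ge c\,\varepsilon^{-(n+m)}$.*

(c) *If $n\ge3$ and* (H) *holds at every level, finding an $\varepsilon$-optimal point requires $Q\ge c\,\varepsilon^{-(\lfloor(n-1)/2\rfloor+m)}$.*

(d) *If $m\ge2$ and* (K₁) *holds at every level, finding an $\varepsilon$-optimal point requires $Q\ge c\,\varepsilon^{-(n+\lfloor m/2\rfloor)}$.*

*Proof.* We use random instances, so it is enough to consider deterministic algorithms. Let $k=\lfloor1/(8\varepsilon)\rfloor\ge3$. Divide the cubes into $N=k^n$ equal closed subcubes $C_i$ and $M=k^m$ equal closed subcubes $D_j$, with centers $a_i$ and $b_j$.

(a) Take $F(x,y)=\min\{\|x-a_i\|,2\varepsilon\}$ with $i$ uniform. The sets in (H) and (K) are convex. Run the algorithm on the constant function $2\varepsilon$. Unless one of its queries or its answer comes within $2\varepsilon$ of $a_i$, it has the same run on $F$ and fails. Its probability of success is thus at most $(Q+1)/N$. The functions $-\min\{\|y-b_j\|,2\varepsilon\}$ give the corresponding bound with $M$.

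(b) Place a single 1 in each row of an $N\times M$ zero matrix, uniformly and independently. Erase the 1 in an independently and uniformly chosen row $i^*$, and call the result $(e_{ij})$. Put
$$F_0(x,y)=\max_{i,j}\ e_{ij}\min\big\{(2\varepsilon-\operatorname{dist}(x,C_i))_+,\ (2\varepsilon-\|y-b_j\|)_+\big\}.$$
This function is 1-Lipschitz, takes values in $[0,2\varepsilon]$, and vanishes for $x=a_{i^*}$. It therefore has a saddle point and value $0$.

For $x\in C_i$ with $i\ne i^*$, we have $\max_yF_0(x,y)=2\varepsilon$. So an $\varepsilon$-optimal point identifies $i^*$. Each value of $F_0$ is determined by at most $2^n$ entries. We thus obtain an algorithm that finds $i^*$ by reading at most $Q'=2^nQ$ distinct entries.

Run it on the matrix before erasure. A reading preceded by fewer than $M/2$ readings in its row finds a 1 with conditional probability at most $2/M$. Readings of the other kind occur in at most $2Q'/M$ rows. The expected number of 1's found is therefore at most $4Q'/M$.

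Unless this run finds the 1 in row $i^*$ or returns $i^*$, the algorithm fails after erasure. Hence
$$\frac23\le\frac{4Q'/M+1}{N},$$
which gives $Q'\ge NM/12$.

(c) Construct $F_0$ with its first variable in dimension $\lfloor(n-1)/2\rfloor$, and let $u^*$ satisfy $F_0(u^*,\cdot)=0$. Write $x=(u,u',t)$, adding an unused coordinate if $n$ is even, and put
$$F(x,y)=\max\big\{\min\{F_0(u,y),1-t\},\ \min\{F_0(u',y),t\}\big\}.$$
This function is nonnegative and 1-Lipschitz. It vanishes on the connected set $\{u=u'=u^*\}$, so it has a saddle point and value $0$.

If $t\le1/2$, then $F(x,\cdot)\ge F_0(u,\cdot)$. If $t\ge1/2$, then $F(x,\cdot)\ge F_0(u',\cdot)$. An $\varepsilon$-optimal point for $F$ therefore gives one for $F_0$. Since a value of $F$ requires two values of $F_0$, part (b) yields the bound.

To check (H), suppose $t\le1/2$; the other case is symmetric. Successively decrease $t$ to $0$, move $u'$ to $u^*$, increase $t$ to $1$, and move $u$ to $u^*$. For every $y$, the value of $F$ along this path never exceeds its initial value. Every nonempty $C_H$ contains $\{u=u'=u^*\}$, and is therefore connected.

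(d) Construct $F_0$ with its second variable in $V=[0,1]^{\lfloor m/2\rfloor}$. Put
$$F(x,(v,v'))=\max\{F_0(x,v),F_0(x,v')\},$$
adding an unused coordinate if $m$ is odd. Each superlevel set in $(v,v')$ has the form $(U\times V)\cup(V\times U)$ and is connected. The function $F$ is 1-Lipschitz, has a saddle point, and has the same $\varepsilon$-optimal points as $F_0$. The bound again follows from (b). ■

**Remark 5.2.** Corollary 2.3 and part (a) determine the complexity under König's conditions up to logarithmic factors. For $n=m\ge3$, parts (c) and (d) show that neither (K₁) nor (H) can be removed from Theorem 4.2. Under (H) and the existence of a saddle point, Proposition 4.4 and Lemma 4.3 give the exponent $\max\{n,m+n/2\}$ for finding an $\varepsilon$-optimal point. For $n\ge3$ this is within $1$ of the lower bounds proved above.

**Remark 5.3.** Theorem 2.1 uses only levels above the value, but Theorem 2.2 needs levels on both sides. Indeed, $F(x,y)=-F_0(y,x)$ trivially satisfies (H) and (K) at every level above its value $0$. By part (b), finding an $\varepsilon$-saddle point of such a function still requires order $\varepsilon^{-(n+m)}$ evaluations.

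We do not know whether a deterministic algorithm can attain the exponent $\max(n,m)$, or whether the logarithmic factors can be removed.
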